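\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,algorithm,hyperref}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{Counting the Solutions of Staircase and Connected Row Convex Networks in Single-Exponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mitra, Dutta and Bhattacharya introduced \emph{generalized staircase} constraints to describe patterns of timed events, and showed how to find one solution of a down staircase network in linear time. We study the whole solution set. For a binary network with $n$ variables, ordered domains of size at most $d$, and \emph{connected row convex} constraints given by their row intervals, we count the solutions exactly in $5^n n^{O(1)}d$ time. This covers every mixture of down and up staircases on every constraint graph, and the algorithm also handles weights on the values. Known elimination methods give a factor $n^{O(n)}$ in place of $5^n$. Under the Exponential Time Hypothesis, the factor cannot be reduced to $2^{o(n)}$, and networks of \emph{complemented} staircases cannot even be decided in $2^{o(n\log n)}d^{O(1)}$ time. As consequences, the antichains of an $N$-element poset of width $w$ can be counted in $5^wN^{O(1)}$ time, and the homomorphisms from an $n$-vertex graph to an $h$-vertex graph excluding a fixed topological minor can be counted in $2^{O(n)}h^{O(1)}$ time.
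\end{abstract}

\section{Introduction}

A constraint satisfaction problem (CSP) over ordered domains often becomes tractable when its constraint matrices have a suitable shape. Mitra, Dutta and Bhattacharya \cite{MDB} identified two such shapes, the \emph{down staircase (DS)} and the \emph{up staircase (US)}, which together form the \emph{generalized staircase (GS)} constraints. Both are special cases of \emph{connected row convex (CRC)} constraints \cite{DBV}. They solve a DS network with $c$ constraints and domain size $d$ in $O(cd)$ time.

In this paper, we show that all solutions of a CRC network can be counted in time that is still linear in $d$, and single-exponential in the number of variables.

\subsection{Motivation}

The application behind \cite{MDB} is the detection of complex events. A pattern consists of $n$ event types and of conditions, such as $-3\le A-B\le 1$, on their time stamps. The domain of a variable is the list of recorded events of its type. The lists are long, and the pattern may contain arbitrary cycles.

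One match is seldom the end of the analysis. We may need the number of matches, a uniformly random match, or the probability that independently timed events fit the pattern. There can be $d^n$ matches, so listing them is impractical. These problems are \#P-hard, or rest on counts that are, since DS networks describe the ideals of arbitrary posets \cite{PB}. It is therefore natural to insist on linear time in the data and ask how the cost must grow with the pattern. We show that the answer is $2^{\Theta(n)}$ in the following sense: $2^{O(n)}$ suffices, and $2^{o(n)}$ is impossible under the Exponential Time Hypothesis (ETH) \cite{IPZ}.

\subsection{Contributions}

\begin{enumerate}
\item We prove that a CRC network has few rigid configurations. Suppose one variable is fixed, and $k$ others are held against constraint boundaries along a tree. There are $k^{\Theta(k)}$ possible trees, but at most $4^k$ of these configurations are feasible (Theorem~\ref{thm:rigid}).
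\item We give a deterministic algorithm, \textsc{FrameCount}, that counts the solutions of a CRC network, given by row intervals, in $5^nn^{O(1)}d$ time. More generally, it sums products of unary weights from any commutative ring with that many operations (Theorem~\ref{thm:main}). It uses exponential space.
\item We derive single-exponential algorithms for exact sampling, for counting antichains in terms of the width of the poset, and for counting homomorphisms to reflexive proper interval graphs and to graphs excluding a fixed topological minor (Corollaries~\ref{cor:sample}--\ref{cor:hom}).
\item We show that, under ETH, the result fails for two neighbouring classes. Complements of DS constraints admit no $2^{o(n\log n)}d^{O(1)}$ algorithm. If connectedness is dropped from the definition of CRC, there is no $f(n)d^{O(1)}$ algorithm for any computable $f$ (Theorem~\ref{thm:lower}).
\end{enumerate}

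\subsection{Organization}

Section~\ref{sec:prelim} defines the problem and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:prop} develops the geometry of CRC networks. Section~\ref{sec:alg} presents the algorithm, followed by its correctness and complexity. Sections~\ref{sec:app} and~\ref{sec:lower} give the applications and lower bounds, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{GS and CRC Constraints}

A \emph{network} has variables $1,\dots,n$, sorted integer domains $D_1,\dots,D_n$ of size at most $d$, and $c$ binary constraints, at most one for each pair of variables. We write $x_i$ for the value of variable $i$. A constraint is a $0/1$ matrix with rows $D_i$ and columns $D_j$. Its \emph{reduced matrix} is obtained by deleting all zero rows and columns and numbering the others consecutively.

\begin{defn}
Suppose that the ones in each row $u$ of the reduced matrix form an interval $[l_u,r_u]$. The constraint is \emph{DS} if $l_u$ and $r_u$ are nondecreasing in $u$, and \emph{US} if both are nonincreasing. It is \emph{CRC} if $l_{u+1}\le r_u+1$ and $l_u\le r_{u+1}+1$ for all consecutive rows, and the columns are intervals satisfying the same condition.
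\end{defn}

Every DS or US constraint is CRC \cite{MDB}. Each constraint is given in $O(d)$ words by its nonzero rows and columns and its row intervals.

\subsection{The Counting Problem}

Let each value $a\in D_i$ have a weight $w_i(a)$ in a commutative ring with identity. We wish to compute
\[
Z=\sum_{x\text{ a solution}}\ \prod_{i=1}^n w_i(x_i).
\]
Unit weights give the number of solutions. Probability distributions give the probability that independent values satisfy the network. We use a RAM with words of $\Theta(n+\log d)$ bits and count ring operations separately.

A \emph{clause} on distinct variables $i,j$ forbids a quadrant
\[
\{\,s x_i\ge a,\ \ t x_j\ge b\,\},\qquad s,t\in\{-1,+1\},\quad a,b\in\mathbb Z .
\]
Its \emph{corner} is $(sa,tb)$, and its \emph{family} is the unordered pair $\{(i,s),(j,t)\}$. Our algorithm works with any set of clauses. We denote their number by $m$.

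\section{Related Work}\label{sec:related}

CRC networks can be decided by path consistency \cite{DBV,JCC} or variable elimination \cite{ZM}. The order encoding turns them into 2-SAT \cite{PJ}, which is solvable in linear time \cite{APT}. Our preprocessing in Section~\ref{sec:normal} is an application of this known translation.

The closest earlier work is Chan's algorithm for Klee's measure problem for orthants \cite{Chan}. Chan considers products of univariate weights and monotone two-variable comparisons, and shows that integrating out one variable gives a sum of products of the same kind. For fixed $n$, this already computes $Z$ in time essentially linear in $d$. Chan treats $n$ as a constant. Each elimination branches on which other variables supply the tightest bounds, so the direct bound on the number of terms is $n^{O(n)}$. We take the idea of elimination by prefix sums from this work.

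Another route to fixed-parameter algorithms for ordered structures is the method of Guillemot and Marx \cite{GM} and its generalization, twin-width. For example, it finds a $k$-vertex subgraph with a parameter dependence of $2^{O(k\log k)}$ when a contraction sequence of bounded width is given \cite{TW3}. Jonsson, Lagerkvist, de Vlas and Wahlstr\"om \cite{JLVW} apply twin-width to CSPs with few variables and unbounded domains. We know of no earlier $2^{O(n)}d^{O(1)}$ bound for counting, even for DS networks.

Two ideas come from polyhedral geometry. Lawrence \cite{Law} expresses the volume of a simple polytope as a signed sum over its vertices. Also, a polytope defined by inequalities $x_i-x_j\le c_{ij}$ has only $2^{O(n)}$ vertices, because they correspond to the cells of a subdivision of a root polytope \cite{GGP,DS}. Our volume estimate in Theorem~\ref{thm:rigid} follows the latter argument. However, the solution set of a CRC network is not convex and has no normal fan. The new steps are a sign argument that replaces convexity, and a pivot rule, reminiscent of the network simplex method, that keeps the elimination among feasible configurations.

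For graph homomorphisms, ETH excludes time $h^{o(n)}$ on general $h$-vertex targets \cite{Cyg}. Single-exponential counting is known for targets of bounded clique-width \cite{Wah} and bounded extended clique-width \cite{BD}. Carbonnel \cite{Car} recently obtained $2^{O(n)}h^{O(1)}$ time and polynomial space for decision and cost minimization when the target excludes a fixed topological minor. Corollary~\ref{cor:hom} follows his use of track layouts and of the Grohe--Marx decomposition, and obtains exact counting within the same time bound.

\section{Properties of CRC Networks}\label{sec:prop}

\subsection{A Normal Form}\label{sec:normal}

\begin{lem}\label{lem:clauses}
On its nonzero rows and columns, a CRC constraint is equivalent to at most $4d$ clauses, which can be found in $O(d)$ time.
\end{lem}

\begin{proof}
In the reduced matrix, for each row $u$ forbid the quadrant $x_i\ge u$, $x_j>\max_{u'\ge u}r_{u'}$. Do the same for the three reflections of the matrix. No entry equal to one is forbidden.

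Let $(u,v)$ be a zero entry. After reflecting, the ones of row $u$ lie in columns smaller than $v$, and the ones of column $v$ lie in rows smaller than $u$. Each row $u'\ge u$ then lies entirely on one side of column $v$. Consecutive rows cannot lie on opposite sides, so $r_{u'}<v$ for all $u'\ge u$. Hence $(u,v)$ is forbidden.
\end{proof}

A set of clauses is \emph{normal} if each domain has the form $\{1,\dots,d_i\}$, every value occurs in some solution, every corner belongs to the product of its two domains, and no quadrant contains another of the same family.

\begin{lem}\label{lem:normal}
In $O(n(m+nd))$ time, we can either determine that there is no solution or obtain a normal set of at most $m$ clauses with the same solutions, up to renaming values.
\end{lem}

\begin{proof}
Introduce Boolean variables $[x_i\ge a]$, with the implications between consecutive thresholds and unit clauses at the ends of each domain. The instance becomes a 2-CNF formula of size $O(m+nd)$. Test its satisfiability and find the strong components of its implication graph \cite{APT}.

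In a satisfiable 2-CNF formula, literals $P,Q$ hold together in some solution unless there is a path $P\to\neg P$, $Q\to\neg Q$ or $P\to\neg Q$. To test the value $a$, take $P=[x_i\ge a]$ and $Q=[x_i\le a]$. Since $\neg Q\to P$, the third path exists exactly when $P$ and $\neg Q$ share a strong component. The set reachable from $[x_i\ge a]$ grows with $a$, so one incremental search tests the first path for all $a\in D_i$. The second path is symmetric.

Delete the values that fail, move each corner into its quadrant to the nearest surviving values, and discard clauses that forbid nothing. Rename the values. A radix sort and a scan remove the redundant quadrants.
\end{proof}

From now on, the clauses are normal.

\subsection{Walls and Frames}

We let the variables take real values. Give the clauses distinct numbers $\varepsilon\in(0,\frac12)$, and replace each forbidden quadrant by the open quadrant
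\[
\{\,sx_i>\alpha,\ \ tx_j>\beta\,\},\qquad \alpha=a-\varepsilon,\quad \beta=b-\varepsilon .
\]
It contains the same integer points. The number $s\alpha$ is a \emph{wall} of $i$, with \emph{sign} $s$, \emph{partner} $j$ and \emph{partner sign} $t$. Symmetrically, $t\beta$ is a wall of $j$.

Add a dummy variable $0$, which has no walls, and put $V=\{0,\dots,n\}$. Each $i\ge1$ receives two \emph{ground walls}, $\frac12$ with sign $-1$ and $d_i+\frac12$ with sign $+1$. Their partner is $0$ and their partner sign is $+1$. We regard $x_i<\frac12$ and $x_i>d_i+\frac12$ as forbidden regions on the pair $\{0,i\}$.

The walls of a variable are distinct, and the ground walls are outermost. They cut the line into open intervals, called \emph{cells}. Variable $0$ has one cell. A \emph{position} is a wall or a cell. When $x_v$ is a wall, we write $s_v$, $p(v)$ and $t_v$ for its sign, partner and partner sign.

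For $S\subseteq V$, a point $x\in\mathbb R^S$ is \emph{feasible} if it avoids every forbidden region whose two variables are in $S$. In particular, the ground walls impose nothing when $0\notin S$. The feasible set is closed.

Consider one family in the coordinates $X=sx_i$ and $Y=tx_j$. By normality, its quadrants can be listed with $\alpha_1<\dots<\alpha_g$ and $\beta_1>\dots>\beta_g$. The boundary of their union is a staircase made of the segments
\[
\{\alpha_k\}\times[\beta_k,\beta_{k-1}]\qquad\text{and}\qquad[\alpha_k,\alpha_{k+1}]\times\{\beta_k\},
\]
where $\beta_0=\alpha_{g+1}=\infty$. Thus each wall of a clause has its own segment. A point where two segments meet is a \emph{bend}.

Variable $v$ is \emph{pinned} in $x\in\mathbb R^S$ if $x_v$ is a wall, $p(v)\in S$, and the pair $v,p(v)$ lies on the segment of that wall. For a ground wall, the last condition is omitted. A pin is \emph{strict} unless the pair is at a bend of that staircase. At a bend, the two variables are pinned to each other.

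Feasibility and pins depend only on positions. When counting or summing, we identify points whose coordinates have the same positions.

\begin{lem}\label{lem:local}
Let $x$ be feasible on $S$, let $x_v$ be a wall, and put $u=p(v)$.
\begin{enumerate}
\item[(a)] Moving $v$ to an adjacent cell destroys feasibility only if $v$ is pinned and moves in direction $s_v$.
\item[(b)] Such a move unpins another variable only if that variable is $u$ and the pair is at a bend.
\item[(c)] Suppose $v$ is strictly pinned, $y$ is feasible on $S$, and $s_vy_v>s_vx_v$. Then $u\ne0$ and $t_vy_u<t_vx_u$. If $x_u$ is a wall of a clause, then $y_u$ is not the integer nearest to $x_u$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Only the region that owns the wall can be entered, and only in direction $s_v$. This requires $u\in S$, which settles the case of a ground wall. For the wall $X=\alpha_k$ it also requires $Y>\beta_k$. Feasibility of $x$ gives $Y\le\beta_{k-1}$, so $v$ is pinned.

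(b) A pin to $v$ persists while $x_v$ stays in a closed interval. It can be lost only at an end of this interval, which is a bend.

(c) The wall is not a ground wall, since $y$ is feasible. Write it as $X=\alpha_k$. Feasibility of $y$ and strictness give $t_vy_u\le\beta_k<t_vx_u$. We have $b-\frac12<\beta_k<b$ for an integer $b$. So the integer nearest to $t_vx_u$ is at least $b$, which exceeds $t_vy_u$.
\end{proof}

\begin{defn}
A \emph{frame} on a nonempty set $S\subseteq V$ is a feasible point of $\mathbb R^S$ in which one variable, the \emph{root}, lies in a cell, all other variables are pinned, and following partners from any variable leads to the root.
\end{defn}

The partner map of a frame is a rooted tree. All its pins are strict, because a bend would give a cycle. If $0\in S$, the root is $0$.

\subsection{The Number of Frames}

\begin{thm}\label{thm:rigid}
Fix $S$, a variable $r\in S$ and a cell of $r$. At most $4^{|S|-1}$ frames on $S$ have root $r$ in this cell.
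\end{thm}

\begin{proof}
Give $r$ the same real value in all these frames. Let $k=|S|-1\ge1$, let $e_v$ be the unit vectors of $\mathbb R^{S\setminus\{r\}}$, and put $e_r=0$. To a frame $x$ assign the vectors
\[
a_v=s_ve_v+t_ve_{p(v)}\qquad(v\ne r)
\]
and the simplex $\Delta_x=\operatorname{conv}(\{0\}\cup\{a_v:v\ne r\})$. When parents are listed before children, the $a_v$ form a triangular matrix with diagonal entries $\pm1$. So $\Delta_x$ has volume $1/k!$. It lies in the $\ell_1$ ball of radius $2$, whose volume is $4^k/k!$. It suffices to show that different frames have simplices with disjoint interiors.

Let $y\ne x$ be another frame, with vectors $a'_v$. The symbols $s_v,t_v,p(v)$ continue to refer to $x$. Define $\sigma\in\{-1,0,1\}^S$, going down the tree of $x$, by $\sigma_r=0$ and
\[
\sigma_v=\begin{cases}\operatorname{sign}(x_v-y_v)&\text{if }x_v\ne y_v,\\ -s_vt_v\,\sigma_{p(v)}&\text{if }x_v=y_v.\end{cases}
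\]
We claim that
\begin{equation}\label{eq:sep}
\langle a_v,\sigma\rangle\ge0\ge\langle a'_v,\sigma\rangle\qquad\text{for all }v\ne r.
\end{equation}
If $x_v=y_v$, the two frames use the same wall. Then $a_v=a'_v$ and both products are zero.

Suppose $x_v\ne y_v$. If $s_v\sigma_v=1$, then $\langle a_v,\sigma\rangle=1+t_v\sigma_{p(v)}\ge0$. Otherwise $s_vy_v>s_vx_v$. Lemma~\ref{lem:local}(c) then gives $t_v\sigma_{p(v)}=1$, and the product is zero. Exchanging $x$ with $y$ and $\sigma$ with $-\sigma$ in this paragraph proves the other inequality.

Finally, choose $v$ with $x_v\ne y_v$ as close as possible to the root in the tree of $x$. Then $\sigma$ vanishes on all proper ancestors of $v$. Hence $\langle a_v,\sigma\rangle$ is nonzero, and so positive. By \eqref{eq:sep}, the functional $\langle\cdot,\sigma\rangle$ is positive on the interior of $\Delta_x$ and nonpositive on $\Delta_y$.
\end{proof}

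\begin{cor}\label{cor:total}
There are $O(5^n(m+n))$ frames in total.
\end{cor}

\begin{proof}
The variables $1,\dots,n$ have $2m+3n$ cells. Each contains the root of at most $\sum_k\binom{n-1}{k}4^k=5^{n-1}$ frames. Likewise, at most $5^n$ frames have root $0$.
\end{proof}

\subsection{Moving a Frame}

We next show that a frame not containing $0$ can be moved out of the domains through a sequence of frames. Its tree may change on the way.

Let $0\notin S$, and let $y$ be a frame on $S$ with root $r$. Follow partners from the smallest variable, obtaining the path $\min S=v_0,v_1,\dots,v_h=r$. Assign directions by
\begin{equation}\label{eq:eta}
\eta_{v_0}=+1,\qquad \eta_{v_{k+1}}=-s_{v_k}t_{v_k}\eta_{v_k}.
\end{equation}
The \emph{heading} of $y$ is $\eta(y)=\eta_r$. The frame is \emph{terminal} if the cell of $r$ is unbounded in this direction. Otherwise, let $\hat y$ be obtained by moving $r$ in this direction onto the end of its cell. The point $\hat y$ is feasible and retains all pins of $y$, because these are closed conditions.

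\begin{lem}\label{lem:move}
To every nonterminal frame $y$ on $S$ we can assign, in $O(n)$ time, a frame $y^+$ on $S$ so that the following hold.
\begin{enumerate}
\item[(a)] If $r$ is not pinned in $\hat y$, then $y^+$ is $y$ with $r$ moved across the wall $\hat y_r$ into the next cell.
\item[(b)] If $r$ is pinned in $\hat y$, then $y^+$ is $\hat y$ with one variable moved into an adjacent cell.
\item[(c)] The sequence $y,y^+,y^{++},\dots$ reaches a terminal frame.
\end{enumerate}
\end{lem}

\begin{proof}
If $r$ is not pinned in $\hat y$, the point described in (a) is a frame by Lemma~\ref{lem:local}(a,b).

Suppose $r$ is pinned, and write $x=\hat y$. Every variable is now pinned. The partner map has exactly one cycle, and it passes through $r$. Extend the path $v_0,\dots,v_h$ to distinct variables $v_0,\dots,v_l$ with $p(v_l)=v_q$, where $q\le h\le l$. Extend \eqref{eq:eta} up to $v_l$. We find $k\in\{q,\dots,l\}$ such that moving $v_k$ into the adjacent cell in direction $\eta_{v_k}$ preserves feasibility and all other pins. The result is a frame with root $v_k$, which we take as $y^+$.

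\emph{Case 1: some pin on the cycle is not strict.} The cycle is then a pair $v_q,v_{q+1}$ at a bend. Use the coordinates $X=s_{v_q}x_{v_q}$ and $Y=t_{v_q}x_{v_{q+1}}$, and put $\delta=s_{v_q}\eta_{v_q}$. By \eqref{eq:eta}, the two candidate moves have directions $(\delta,0)$ and $(0,-\delta)$. The segments at a bend leave either in directions $(1,0),(0,1)$ or in directions $(-1,0),(0,-1)$. So one candidate follows the staircase. It stays outside the quadrants of this family and keeps the other member of the pair pinned. No other family is affected, and Lemma~\ref{lem:local}(b) preserves the remaining pins.

\emph{Case 2: all pins on the cycle are strict.} By Lemma~\ref{lem:local}(a,b), any $k\in\{q,\dots,l\}$ with $\eta_{v_k}=-s_{v_k}$ will do. Suppose there is none. Then \eqref{eq:eta} gives $s_{v_{k+1}}=-t_{v_k}$ for $q\le k<l$.

The integer $a$ nearest to the wall $x_{v_q}$ is a coordinate of the corner of its clause. Thus $a\in D_{v_q}$ and $s_{v_q}a>s_{v_q}x_{v_q}$. By normality, some solution $z$ has $z_{v_q}=a$. Applying Lemma~\ref{lem:local}(c) successively gives
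\[
s_{v_k}z_{v_k}>s_{v_k}x_{v_k}\qquad(k=q,\dots,l).
\]
The last assertion of that lemma, applied to $v_l$, now gives $z_{v_q}\ne a$, a contradiction.

For (c), number the positions of each variable in increasing order. Give $y$ the key
\[
\bigl(\eta_{v_0}\operatorname{pos}(y_{v_0}),\ \dots,\ \eta_{v_h}\operatorname{pos}(y_{v_h})\bigr).
\]
Let $v_k$ be the root of $y^+$, with $k=h$ in case (a). The keys of $y$ and $y^+$ agree before index $\min(h,k)$, and at this index the key of $y^+$ is larger. The keys therefore increase lexicographically, and no frame repeats.
\end{proof}

\section{Counting over CRC Constraints}\label{sec:alg}

\begin{thm}\label{thm:main}
For $n$ variables, domains of size at most $d$, and $m$ clauses, $Z$ can be computed with $O(5^nn(m+n)+nd)$ ring operations and $O(5^nn^2(m+n)+n^2d)$ other steps. For a CRC network given by row intervals, $O(5^nn^2(c+n)d)$ operations of both kinds suffice. In particular, its solutions can be counted in $5^nn^{O(1)}d$ time.
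\end{thm}

\subsection{The FrameCount Algorithm}

\subsubsection{Algorithm Overview}

When all other variables are fixed, variable $n$ ranges over an interval. Its total weight is a difference of two prefix sums. In each of the two terms, $n$ sits at an end of the interval, pinned to another variable. From then on the two variables move together as a frame.

We eliminate $n,n-1,\dots,1$ in this way, each time summing over the motion of a whole frame. Prefix sums are taken along the successor map of Lemma~\ref{lem:move}. The weight acquired by a frame does not depend on the variables outside it. So we store one weight and one prefix sum per frame, and never enumerate combinations of frames.

\subsubsection{The Tables $\mu$ and $F$}

We define a weight $\mu(x)$ for each frame, and a prefix sum $F(x)$ for each frame not containing $0$, by induction on the size of $S$.

The frame on $\{0\}$ has weight $1$. A frame on $\{i\}$ with $i\ge1$ is a cell, and its weight is the sum of $w_i(a)$ over the values $a\in D_i$ in that cell. A frame whose root is not $\min S$ has weight $0$.

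Once $\mu$ is known on a set $S$ with $0\notin S$, put
\begin{equation}\label{eq:F}
F(y)=\mu(y)+\sum_{x:\ x^+=y}F(x).
\end{equation}
This is well defined by Lemma~\ref{lem:move}(c). It is the total weight of the frames whose successor sequence contains $y$.

It remains to define $\mu(x)$ when $|S|\ge2$ and the root is $\min S$. Let $k$ be the second smallest element of $S$. Let $P(x)$ be the path from $k$ towards the root, including $k$ and excluding the root. Assign directions $\eta_v$ along it by \eqref{eq:eta}, starting with $\eta_k=+1$. For $v\in P(x)$, let $S_v$ consist of $v$ and its descendants. Cutting the tree above $v$ gives two frames:
\begin{itemize}
\item $x^{\uparrow v}$, the restriction of $x$ to $S\setminus S_v$;
\item $x^{\downarrow v}$, the restriction of $x$ to $S_v$, with $v$ moved into the adjacent cell in direction $-\eta_v$.
\end{itemize}
The second is a frame by Lemma~\ref{lem:local}(a,b), because $p(v)\notin S_v$. Its smallest variable is $k$ and its heading is $\eta_v$. Define
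\begin{equation}\label{eq:mu}
\mu(x)=\sum_{v\in P(x)}s_v\,\eta_v\,F(x^{\downarrow v})\,\mu(x^{\uparrow v}).
\end{equation}

\begin{algorithm}[ht]
\caption{\textsc{FrameCount}}
\begin{algorithmic}[1]
\State Normalize the clauses; \textbf{return} $0$ if there is no solution
\State Construct the walls and cells
\For{$j=1,\dots,n+1$}
\State List the frames on $j$ variables
\State Compute their weights $\mu$, using \eqref{eq:mu} where it applies
\State For those not containing $0$, compute the successors
\State Evaluate \eqref{eq:F} for these frames in topological order
\EndFor
\State \textbf{return} the sum of $\mu(x)$ over all frames $x$ on $V$
\end{algorithmic}
\end{algorithm}

\subsection{Correctness of FrameCount}

Let $\Phi$ be the indicator function of feasibility on $V$. We first describe how it changes during one move.

\begin{lem}\label{lem:step}
Let $0\notin S$, and let $y$ be a nonterminal frame on $S$ with root $r$. Let $z\in\mathbb R^{V\setminus S}$ have no coordinate at a wall whose partner is in $S$. Let $s$ be the sign of the wall $\hat y_r$. Then
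\[
\Phi(y,z)-\Phi(y^+,z)=s\,\eta(y)\,\chi(y,z),
\]
where $\chi(y,z)=1$ if $(\hat y,z)$ is feasible and $r$ is pinned in it to a variable outside $S$, and $\chi(y,z)=0$ otherwise.
\end{lem}

\begin{proof}
Suppose the partner of $\hat y_r$ is in $S$. The move from $y$ to $y^+$ then touches only walls whose partners are in $S$. It does not enter or leave any forbidden region involving an outside variable. Both frames are feasible on $S$, so both sides of the equation vanish.

Otherwise Lemma~\ref{lem:move}(a) applies. Of the two frames $y,y^+$, let $y'$ have its root on side $-s$ of the wall and let $y''$ have it on side $s$. The points $(y',z)$ and $(\hat y,z)$ lie in the same forbidden regions, and $(y'',z)$ lies in all of these too. So $\Phi(y',z)-\Phi(y'',z)$ is $1$ if $(\hat y,z)$ is feasible and $(y'',z)$ is not, and is $0$ otherwise.

Assume $(\hat y,z)$ is feasible. If $(y'',z)$ is infeasible, then $r$ is pinned by Lemma~\ref{lem:local}(a). Conversely, if $r$ is pinned, the hypothesis on $z$ makes the pin strict, and $(y'',z)$ is infeasible by Lemma~\ref{lem:local}(c). Thus $\Phi(y',z)-\Phi(y'',z)=\chi(y,z)$. Finally, $y=y'$ exactly when $\eta(y)=s$.
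\end{proof}

For $0\le k\le n$, let $\mathcal F_k$ be the set of feasible points $x\in\mathbb R^V$ in which $0,\dots,k$ lie in cells, all other variables are pinned, and following partners always leads into $\{0,\dots,k\}$. Such a point is a feasible union of disjoint frames $x^0,\dots,x^k$ with roots $0,\dots,k$. Each root is the smallest variable of its frame. Put
\[
Z_k=\sum_{x\in\mathcal F_k}\ \prod_{i=0}^k\mu(x^i).
\]
Feasibility is constant on a product of cells, so $Z_n=Z$. The algorithm returns $Z_0$. Its correctness therefore follows from the next lemma.

\begin{lem}\label{lem:elim}
$Z_k=Z_{k-1}$ for $1\le k\le n$.
\end{lem}

\begin{proof}
Let $S$ range over the subsets of $V$ with smallest element $k$. Let $z$ range over the unions of disjoint frames $z^0,\dots,z^{k-1}$ that have roots $0,\dots,k-1$ and cover $V\setminus S$. Write $\mu(z)=\prod_{i<k}\mu(z^i)$. Since frames on $S$ with a root other than $k$ have weight zero,
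\[
Z_k=\sum_{S,z}\mu(z)\sum_{y\text{ frame on }S}\mu(y)\,\Phi(y,z).
\]
The root of a terminal frame lies beyond a ground wall, so $\Phi(y,z)=0$ for terminal $y$. Hence each $\Phi(y,z)$ is the telescoping sum of the differences along the successor sequence of $y$. Collecting equal differences gives
\[
\sum_y\mu(y)\Phi(y,z)=\sum_{y\text{ nonterminal}}F(y)\bigl(\Phi(y,z)-\Phi(y^+,z)\bigr).
\]
Every wall occupied in $z$ has its partner outside $S$, so Lemma~\ref{lem:step} applies. We obtain
\begin{equation}\label{eq:terms}
Z_k=\sum_{S,z,y:\ \chi(y,z)=1}s\,\eta(y)\,F(y)\,\mu(z),
\end{equation}
where $s$ is the sign of the wall reached by the root of $y$.

To a term of \eqref{eq:terms} associate the point $x=(\hat y,z)$ and the root $v$ of $y$. The new pin attaches the tree of $y$ to a tree of $z$, so $x\in\mathcal F_{k-1}$. Let $x^i$ be the frame of $x$ that contains $k$. Its only variable smaller than $k$ is its root. Thus $k$ is its second smallest variable, $v\in P(x^i)$, and $S=S_v$.

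Conversely, let $x\in\mathcal F_{k-1}$, let $x^i$ contain $k$, and let $v\in P(x^i)$. Exactly one term of \eqref{eq:terms} gives the pair $(x,v)$. It has $S=S_v$, $y=(x^i)^{\downarrow v}$, $z^i=(x^i)^{\uparrow v}$, and $z^j=x^j$ for $j\ne i$.

By \eqref{eq:mu}, the terms associated with a fixed $x$ add up to $\mu(x^i)\prod_{j\ne i}\mu(x^j)$. Summing over $x$ gives $Z_{k-1}$.
\end{proof}

\subsection{Complexity of FrameCount}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only the order of the walls matters. We take $\varepsilon$ increasing with the index of the clause and sort the walls by radix sort. For each position of each variable $u$, and each other variable $v\ne0$, tabulate the interval of real values of $v$ that this position permits. Merging sorted lists builds the table in $O(n(m+n))$ time.

Every frame on at least two variables arises from a smaller frame by adding a leaf $v$. By Lemma~\ref{lem:local}(c), $x_v$ must be an end of the interval of values compatible with the smaller frame. Conversely, if this interval is nonempty, each finite end gives a frame. The table yields the interval in $O(n)$ time. So the at most $2n$ extensions of a frame are generated in $O(n^2)$ time.

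A frame is determined by the cell of its root and the triples $(p(v),s_v,t_v)$ of its other variables. Indeed, given this triple and the position of $p(v)$, at most one wall pins $v$ strictly. For each root cell, we store the frames in a trie of depth $O(n)$ over an alphabet of size $O(n)$. A search takes $O(n)$ time and an insertion takes $O(n^2)$ time.

Each frame needs one insertion, $O(n)$ searches, and $O(n)$ ring operations in \eqref{eq:mu}. It occurs in at most one sum \eqref{eq:F}. The initial weights take $O(nd)$ additions. Corollary~\ref{cor:total} and Lemma~\ref{lem:normal} now give the bounds for clauses.

For a CRC network, delete the values with a zero row or column, and use the $m\le4cd$ clauses of Lemma~\ref{lem:clauses}. To count solutions, use unit weights and work modulo the least power of two exceeding $d^n$. Each ring operation then takes $n^{O(1)}$ time.
\end{proof}

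\section{Applications}\label{sec:app}

\subsection{Event Patterns and Posets}

\begin{cor}\label{cor:sample}
For a CRC network given by row intervals, the numbers of solutions with $x_i=a$, for all $i$ and $a$, can be computed in total time $5^nn^{O(1)}d$. If a solution exists, an exactly uniform one can be sampled within the same expected time.
\end{cor}

\begin{proof}
\textsc{FrameCount} does not branch on the weights, so it constructs an arithmetic circuit for the polynomial $Z$. The required numbers are the derivatives $\partial Z/\partial w_i(a)$ at unit weights. All first derivatives of a circuit can be computed with a constant factor more operations \cite{BS}. To sample, draw $x_1$ in proportion to these numbers, set the weights of its other values to zero, and repeat for $x_2,\dots,x_n$.
\end{proof}

\begin{cor}\label{cor:poset}
The ideals, and hence the antichains, of an $N$-element poset of width $w$ can be counted in $5^wN^{O(1)}$ time.
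\end{cor}

\begin{proof}
By Dilworth's theorem, the poset has a partition into $w$ chains, and bipartite matching finds one. Describe an ideal by the number $x_i$ of its elements in chain $i$. Whenever the $a$th element of chain $i$ lies above the $b$th element of another chain $j$, forbid the quadrant $x_i\ge a$, $x_j\le b-1$. The solutions are exactly the ideals, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Graph Homomorphisms}

A \emph{track layout} of a graph is a proper colouring, with an order on each colour class, in which no two edges between the same two classes cross. Any set of edges between two classes is then a DS constraint. We use two published results.

First, graphs excluding a fixed minor have track layouts with $O(1)$ colours, computable in polynomial time \cite{Duj}; see also \cite{Car}.

Second, a graph excluding a fixed topological minor has a tree decomposition, computable in polynomial time, with the following properties \cite{GrM}. Adjacent bags share $O(1)$ vertices. Each \emph{torso}, obtained from a bag by turning these intersections into cliques, either excludes a fixed minor or has $O(1)$ vertices whose degree exceeds a fixed constant.

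\begin{cor}\label{cor:hom}
Let $G$ be a simple graph with $n$ vertices and let $H$ have $h$ vertices. The homomorphisms from $G$ to $H$ can be counted
\begin{enumerate}
\item[(a)] in $5^n(nh)^{O(1)}$ time if $H$ is a proper interval graph with a loop at every vertex;
\item[(b)] in $2^{O(n)}h^{O(1)}$ time if $H$ is simple and excludes a fixed topological minor.
\end{enumerate}
\end{cor}

\begin{proof}
(a) Order the intervals by their left ends. The adjacency matrix is then DS, and we impose it on every edge of $G$.

(b) Root the decomposition. For a node $\tau$, let $B_\tau$ be the intersection of its bag with its parent's bag, empty at the root. Let $A_\tau$ consist of the vertices outside $B_\tau$ that occur in bags at or below $\tau$. For $U\subseteq V(G)$, let $N(U)$ be its set of outside neighbours. For $\varphi:N(U)\to B_\tau$, let $T_\tau(U,\varphi)$ count the maps $U\to A_\tau$ that, together with $\varphi$, preserve all edges with an end in $U$. Each node has $2^{O(n)}$ entries. The answer is the entry for $U=V(G)$ at the root.

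We compute the entries from the leaves upwards. Form $H^+$ from the torso of $\tau$ by adding, for each distinct set $B=B_{\tau'}$ of a child $\tau'$, a vertex $z_B$ adjacent to the clique $B$. This preserves either type of torso, with larger constants. Properly colour $H^+$ with $O(1)$ colours. In the first case, use a track layout. In the second, give each vertex of high degree its own colour.

To compute $T_\tau(U,\varphi)$, sum over the set $W\subseteq U$ sent into the bag. Each component $Q$ of $G[U\setminus W]$ is sent into $A_{\tau'}$ for a single child $\tau'$, and $N(Q)$ is sent into $B_{\tau'}$. Represent $Q$ by one variable ranging over the vertices $z_B$, and require its value to be adjacent in $H^+$ to the images of $N(Q)$. The variables in $W$ range over the bag minus $B_\tau$, and those in $N(U)$ are fixed by $\varphi$. Edges from $W$ to $W\cup N(U)$ must be sent to edges of $H$.

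Now sum over the $2^{O(n)}$ choices of colours for these at most $n$ variables. The clique $B$ has distinct colours, so the value $z_B$ of $Q$ determines the map $\psi:N(Q)\to B$. Give this value the weight $\sum_{\tau':B_{\tau'}=B}T_{\tau'}(Q,\psi)$, or zero if no such $\psi$ exists. For a track layout, what remains is a weighted DS network, and Theorem~\ref{thm:main} applies. In the other case, the variables with colours of high-degree vertices are fixed. A connected set of $k$ remaining variables has at most $2^{O(k)}h^{O(1)}$ assignments, which we enumerate along a spanning tree. We multiply the sums of the components. All arithmetic can be done modulo a power of two exceeding $h^n$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Part (a) below is a direct consequence of known work, and part (c) is a standard encoding. Part (b) adapts the method of guessing preimage sizes from \cite{Cyg}. It shows that, under ETH, a method that treats a constraint and its complement alike cannot give Theorem~\ref{thm:main}.

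\begin{thm}\label{thm:lower}
Assume ETH.
\begin{enumerate}
\item[(a)] The solutions of DS networks with $d=2$ cannot be counted in $2^{o(n)}$ time.
\item[(b)] Networks with $d\le n$ whose constraints are complements of DS constraints cannot be decided in $2^{o(n\log n)}$ time.
\item[(c)] Networks in which the ones of every row and every column of each matrix are consecutive cannot be decided in $f(n)d^{O(1)}$ time for any computable $f$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Under ETH, the independent sets of an $n$-vertex bipartite graph cannot be counted in $2^{o(n)}$ time \cite{BDR}. Use Boolean variables, with the DS constraint $x_u\le x_v$ for each edge from a left vertex $u$ to a right vertex $v$. Taking the left vertices of value $1$ and the right vertices of value $0$ is a bijection from solutions to independent sets.

(b) Under ETH, 3-colourability of $N$-vertex graphs of maximum degree four cannot be decided in $2^{o(N)}$ time; see \cite{Cyg}. Let $N$ be large and $b=\lfloor\frac14\log_3N\rfloor$. After adding isolated vertices, divide the graph into $n=\lceil N/b\rceil$ ordered \emph{blocks} of $b$ vertices. Two blocks are adjacent if an edge joins them. Each has at most $\Delta=4b$ neighbours.

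We group the blocks into \emph{classes} of size at most $g=\lceil n^{1/3}\rceil$, so that no class contains adjacent blocks and any two classes are joined by at most one adjacent pair. Insert the blocks one at a time. When inserting $B$, avoid the full classes, the classes containing a block at distance one or two from $B$, and the classes already joined to a class containing a neighbour of $B$. This maintains the requirements and excludes at most $n/g+\Delta+\Delta^2+g\Delta^2$ classes. So $O(n^{2/3})$ classes suffice.

A \emph{pattern} is an element of $\{1,2,3\}^b$. The number of pairs of a class and a pattern is $O(n^{2/3}N^{1/4})$, which is at most $n$ for large $N$. For each pair, guess how many blocks of the class receive the pattern, so that the total for each class is its size. These numbers sum to $n$, so there are at most $4^n$ guesses.

For a guess, create the stated number of variables for each pair. The domain of a variable consists of the blocks of its class that its pattern colours properly. Variables of the same class must take different values. For two variables of joined classes, forbid the unique adjacent pair of blocks if their patterns would make an edge between these blocks monochromatic. With a common order on the blocks, each forbidden set is part of a diagonal or a single entry, and hence is DS.

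A solution matches the variables of each class bijectively with its blocks, and so gives a proper colouring. Every proper colouring arises from some guess. Since $n\log n=O(N)$, an algorithm as in (b) would decide 3-colourability in $4^n2^{o(n\log n)}=2^{o(N)}$ time.

(c) Under ETH, $k$-\textsc{Clique} has no $f(k)N^{O(1)}$ algorithm \cite{CHKX}. Take $k$ variables $x_i$ ranging over the vertices. For $i<j$, take variables $y_{ij}$ and $z_{ij}$ ranging over the edges in both orientations, sorted by tail and by head respectively. Require $x_i=\operatorname{tail}(y_{ij})$, $x_j=\operatorname{head}(z_{ij})$ and $y_{ij}=z_{ij}$. The first two constraints are monotone functions and the third is a permutation matrix. All have consecutive ones in their rows and columns. The network has $k^2$ variables, and it has a solution exactly when the graph has a $k$-clique.
\end{proof}

\section{Conclusions}\label{sec:concl}

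We showed that the solutions of a CRC network, and in particular of any network of generalized staircases, can be counted in $5^nn^{O(1)}d$ time. The algorithm rests on two properties: there are few frames, and a frame can always be moved out of the domains through other frames. Under ETH, the dependence on $n$ is optimal up to the base of the exponential.

We do not know the best base, or whether single-exponential time is possible in polynomial space. Our recurrence also uses subtraction. A version without it would give the same bound for minimizing arbitrary sums of unary costs over CRC networks.

\end{document}
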